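\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{mathrsfs}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}

\title{\bf Linear-Quadratic Mean Field Games with Common Noise:\\ A Short Proof of the Finite-Horizon $\epsilon$-Nash Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent{\bf Abstract:}\quad
This paper gives a short proof of the finite-horizon $\epsilon$-Nash theorem of Cong, Shi and Wang for linear-quadratic mean field games with common noise.
The state, the control and the state average may enter the drift and both diffusion terms, and the cost weights may be indefinite.
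We assume that the equations defining the decentralized strategies are solvable, with a uniformly positive effective control weight; an example shows that the theorem fails if positivity is only pointwise.
First, we complete the square along the actual $N$-player trajectory, which gives an exact formula for the cost.
Then, we bound the remainder by one Gronwall estimate, in a norm that controls the individual states and their sum together.
No limiting individual states, convexity assumption or a priori bound on the deviating control are needed.
For large $N$, the same argument improves $\epsilon=O(1/\sqrt N)$ to $\epsilon=O(1/N)$, which is the optimal order against centralized deviations.

\vspace{2mm}

\noindent{\bf Keywords:}\quad Mean field games, common noise, $\epsilon$-Nash equilibrium, completion of squares

\section{Introduction}

{\it Mean field games} (MFGs), which originate with Lasry and Lions \cite{LL} and with Huang, Malham\'e and Caines \cite{HMC}, produce strategies for large populations that require little information from each agent (see \cite{CD}).
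In the {\it linear-quadratic} (LQ) case, such strategies are found either by the fixed-point approach \cite{HCM} or by the direct approach, which passes to the limit in the $N$-player optimality system (\cite{HZ}, \cite{CS}, \cite{SS}).
Either way, one must then verify that no agent gains much by deviating in the finite game.

Cong, Shi and Wang \cite{CSW} treat a general LQ model with multiplicative and common noise.
They construct decentralized strategies from two Riccati equations.
Their main result \cite[Theorem 3.2]{CSW} states that, on a finite horizon, these strategies form an $\epsilon$-Nash equilibrium with $\epsilon=O(1/\sqrt N)$.
Their proof first bounds the deviating control by citing a lemma of \cite{WH}, and discards the second variation of the cost by a convexity assumption.
It then rewrites the first variation by duality with a limiting forward-backward system for the deviating agent, and concludes with three error estimates.

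Two other methods of verification are relevant here.
The usual one compares the $N$-player cost with a limiting cost twice, at the candidate and at the deviation.
It gives the order $1/\sqrt N$, with a constant that depends on the size of the deviation, so that an a priori bound is again required; see \cite{BLY} and, recently, \cite{FMP}.
Huang and Yang \cite{HY} instead solve the high-dimensional best response problem and rescale its Riccati equations.
They obtain the order $1/N$ in a model with indefinite weights, common noise and diffusion coefficients that do not depend on the state.
A bound of order $1/N$ is also given by Liu \cite{Liu} for entropy-regularized LQ games.

In this paper, we verify the strategies of \cite{CSW} without leaving the $N$-player system.
The tools are classical.
Completion of squares with indefinite weights goes back to Chen, Li and Zhou \cite{CLZ}; see \cite{SLY} for the role of uniform positivity and \cite{MP} for McKean--Vlasov games.
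Evaluating a limiting value function along finite-player trajectories is a central idea of \cite{CDLL}, and \cite{CS} evaluates the limiting adjoint in this way in a scalar model with uncoupled dynamics.
Our contribution is the way these tools are combined.

$\bullet$ We write the cost of an arbitrary control profile as a constant, plus a square, plus one inner product with the mean field error (Proposition \ref{identity}).
The square absorbs the remainder for deviations of every size.
This removes the convexity assumption, the a priori bound and the limiting individual states.

$\bullet$ We obtain all moment and error bounds from a single inequality for $\sum_j|z_j|^2+|\sum_jz_j|^2$ (Proposition \ref{energy}).

$\bullet$ Under (A1)--(A3) and the solvability and uniform positivity assumption (A5) below, we get $\epsilon=O(1/N)$ for large $N$ (Theorem \ref{NE}).
This holds whether the other agents keep their control processes or their feedback laws.

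Section 2 describes the game, and Section 3 contains the whole proof.
Section 4 gives three examples on the scope of the theorem, and Section 5 concludes.

We use the following notation.
The Euclidean norm is $|\cdot|$, and $|z|_M^2:=z^\top Mz$ for a symmetric, possibly indefinite, matrix $M$.
For a filtration $\mathcal H$, the space $L^2_{\mathcal H}$ consists of the progressively measurable processes with $\|a\|^2:=\E\int_0^T|a|^2dt<\infty$.
To include terminal values, we put
\[
\langle a,b\rangle_T:=\E\Big[\int_0^Ta^\top b\,dt+a(T)^\top b(T)\Big],\qquad \|a\|_T^2:=\langle a,a\rangle_T .
\]
Averages are written $z^{(N)}:=\frac1N\sum_{j=1}^Nz_j$.
Constants $c>0$ may change between occurrences, but never depend on $N$, on the agent or on the controls.
Time arguments are usually suppressed.

\section{Problem formulation}

Fix $T<\infty$. Agent $i$, $1\le i\le N$, has a state $x_i\in\mathbb R^n$ and a control $u_i\in\mathbb R^r$, related by
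\begin{equation}\label{state}
\left\{
\begin{aligned}
dx_i&=\big[Ax_i+Bu_i+Gx^{(N)}+f\big]dt+\big[Cx_i+Du_i+Fx^{(N)}+\sigma\big]dW_i\\
&\quad+\big[C_0x_i+D_0u_i+F_0x^{(N)}+\sigma_0\big]dW_0,\\
x_i(0)&=\xi_i .
\end{aligned}
\right.
\end{equation}
For a profile $u=(u_1,\dots,u_N)$, this agent pays
\begin{equation}\label{cost}
J_i^N(u)=\E\bigg\{\int_0^T\Big[\big|x_i-\varGamma x^{(N)}-\eta\big|_Q^2+|u_i|_R^2\Big]dt+\big|x_i(T)-\varGamma_0x^{(N)}(T)-\eta_0\big|_H^2\bigg\}.
\end{equation}
Let $\mathcal F$ be the augmented filtration generated by all initial states and noises.
Let $\mathcal F^0$ be the one generated by $W_0$, and $\mathcal F^i$ the one generated by $(x_i,W_i,W_0)$.
A profile is {\it centralized}, written $u\in\mathscr U_c$, if every $u_i$ lies in $L^2_{\mathcal F}$.
It is {\it decentralized}, written $u\in\mathscr U_d$, if moreover every $u_i$ lies in $L^2_{\mathcal F^i}$.
The standing assumptions are those of \cite{CSW}, with the same labels.

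\vspace{1mm}
\noindent{\bf (A1)} The $\xi_i$ are i.i.d.\ and square integrable, with mean $\bar\xi$ and $\E|\xi_i|^2\le c$.

\noindent{\bf (A2)} $W_0,\dots,W_N$ are independent scalar Brownian motions, independent of $(\xi_1,\dots,\xi_N)$.

\noindent{\bf (A3)} All matrix coefficients in (\ref{state}) and (\ref{cost}) are deterministic, measurable in time and bounded, and $Q,R,H$ are symmetric.
Moreover, $f,\sigma,\sigma_0,\eta\in L^2_{\mathcal F^0}$, and $\eta_0$ is $\mathcal F_T^0$-measurable and square integrable.
\vspace{1mm}

Assumption (A4) of \cite{CSW} says that $J_i^N$ is convex in $u_i$. We do not impose it.
Recall that a linear stochastic differential equation with bounded coefficients and square integrable data has a unique strong solution $x$, and that $\E\sup_t|x(t)|^2<\infty$.
In particular, (\ref{cost}) is finite on $\mathscr U_c$.
The problem is the following.

\vspace{1mm}
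\noindent{\bf (PD)}: Find $\hat u\in\mathscr U_d$ that is an $\epsilon$-Nash equilibrium, that is,
\[
J_i^N(\hat u)\le J_i^N(u_i,\hat u_{-i})+\epsilon\qquad\text{for all } i \text{ and all } u_i\in L^2_{\mathcal F}.
\]
Here $\hat u_{-i}$ lists the controls of the other agents.
Deviations may use centralized information, so decentralized deviations are included.

\section{Main results}

We first recall the strategies of \cite{CSW}, and then verify the $\epsilon$-Nash property.

\subsection{The decentralized strategies}

For $n\times n$ matrices $P=P^\top$ and $\varPi$, and vectors $\varphi,\psi$, denote
\[
\begin{aligned}
\varUpsilon&:=R+D^\top PD+D_0^\top PD_0, &\bar\varUpsilon&:=R+D^\top PD+D_0^\top\varPi D_0,\\
\varPhi&:=B^\top P+D^\top PC+D_0^\top PC_0, &\bar\varPhi^\top&:=\varPi B+C^\top PD+C_0^\top\varPi D_0,\\
\varLambda&:=B^\top\varPi+D^\top P(C+F)+D_0^\top\varPi(C_0+F_0),\quad &\varTheta&:=B^\top\varphi+D^\top P\sigma+D_0^\top(\psi+\varPi\sigma_0).
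\end{aligned}
\]
Consider the equations
\begin{align}
&\dot P+PA+A^\top P+C^\top PC+C_0^\top PC_0+Q=\varPhi^\top\varUpsilon^{-1}\varPhi,\label{P}\\
&\dot\varPi+\varPi(A+G)+A^\top\varPi+C^\top P(C+F)+C_0^\top\varPi(C_0+F_0)+Q(I-\varGamma)=\bar\varPhi^\top\bar\varUpsilon^{-1}\varLambda,\label{Pi}\\
&d\varphi=-\big[A^\top\varphi+C^\top P\sigma+C_0^\top(\psi+\varPi\sigma_0)+\varPi f-Q\eta-\bar\varPhi^\top\bar\varUpsilon^{-1}\varTheta\big]dt+\psi\,dW_0,\label{phi}
\end{align}
with $P(T)=H$, $\varPi(T)=H(I-\varGamma_0)$ and $\varphi(T)=-H\eta_0$, and the mean field equation
\begin{equation}\label{barx}
\left\{
\begin{aligned}
d\bar x&=\big[(A+G)\bar x+B\bar u+f\big]dt+\big[(C_0+F_0)\bar x+D_0\bar u+\sigma_0\big]dW_0,\quad \bar x(0)=\bar\xi,\\
\bar u&=-\bar\varUpsilon^{-1}(\varLambda\bar x+\varTheta).
\end{aligned}
\right.
\end{equation}
These are the equations of \cite{CSW}.
In the notation used there, $\varPi=P+K$ and $\varLambda=\varPhi+\varPsi$, and (\ref{Pi}) is the sum of the Riccati equations for $P$ and $K$.

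\vspace{1mm}
\noindent{\bf (A5)} Equations (\ref{P})--(\ref{barx}) have a solution on $[0,T]$ such that, for some $\delta>0$ and almost every $t$, $\varUpsilon\ge\delta I$ and $\bar\varUpsilon$ is invertible.
\vspace{1mm}

Solutions are meant in the usual sense: $P=P^\top$ and $\varPi$ are absolutely continuous, $\varphi,\psi,\bar x,\bar u\in L^2_{\mathcal F^0}$, and $\E\sup_t(|\varphi|^2+|\bar x|^2)<\infty$.

\begin{Remark}\label{reading}
Assumption (A5) of \cite{CSW} asks for a solution of (\ref{P})--(\ref{phi}) with ``$\varUpsilon>0$, $\bar\varUpsilon>0$''.
We read these inequalities as uniform in time.
This is automatic when $R,D,D_0$ are continuous.
For measurable coefficients, Example \ref{pointwise} shows that the theorem of \cite{CSW} is false under the pointwise reading.
Under the uniform reading, $\bar\varUpsilon^{-1}$ is bounded, so the linear equation (\ref{barx}) is solvable and our (A5) holds.
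The pseudo-inverses in \cite{CSW} are then inverses, and the range conditions imposed there hold trivially.
\end{Remark}

The gain $L:=\varUpsilon^{-1}\varPhi$ is bounded. The strategies of \cite{CSW} are
\begin{equation}\label{hatu}
\hat u_i=\bar u-L(\hat x_i-\bar x),\qquad 1\le i\le N,
\end{equation}
where $(\hat x_1,\dots,\hat x_N)$ solves (\ref{state}) under this feedback.
Since $\bar x$ and $\bar u$ are $\mathcal F^0$-adapted, we have $\hat u\in\mathscr U_d$.

\subsection{The $\epsilon$-Nash property}

Given a profile $u\in\mathscr U_c$ and an agent $i$, put
\begin{equation}\label{yev}
y:=x_i-\bar x,\qquad e:=x^{(N)}-\bar x,\qquad v:=u_i-\bar u+Ly .
\end{equation}
Thus $e$ is the mean field error, and $v$ is the amount by which agent $i$ departs from the feedback law (\ref{hatu}).

\begin{mypro}\label{identity}
Under (A1)--(A3) and (A5), every $u\in\mathscr U_c$ satisfies
\begin{equation}\label{square}
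J_i^N(u)=J_0+\E\int_0^T|v|_\varUpsilon^2\,dt+\langle e,h\rangle_T,\qquad h=M_1y+M_2e+M_3v+h_0 .
\end{equation}
Here $J_0$ is a number, the $M_k$ are bounded matrix functions on $[0,T]$ with $M_3(T)=0$, and $\|h_0\|_T<\infty$.
None of $J_0$, $M_k$, $h_0$ depends on $u$, $i$ or $N$.
\end{mypro}

\begin{proof}
Introduce the following quantities, which depend only on the common noise:
\[
\begin{aligned}
p&:=\varPi\bar x+\varphi, & q&:=\varPi\big[(C_0+F_0)\bar x+D_0\bar u+\sigma_0\big]+\psi,\\
\bar\sigma&:=(C+F)\bar x+D\bar u+\sigma,\quad & \rho&:=(I-\varGamma)\bar x-\eta,\qquad \rho_0:=(I-\varGamma_0)\bar x(T)-\eta_0 .
\end{aligned}
\]
The definition of $\bar u$ gives
\begin{equation}\label{stationary}
R\bar u+B^\top p+D^\top P\bar\sigma+D_0^\top q=\bar\varUpsilon\bar u+\varLambda\bar x+\varTheta=0 .
\end{equation}
By (\ref{Pi})--(\ref{barx}), the drift of $p$ is
\[
-\big[A^\top p+C^\top P(\bar\sigma-D\bar u)+C_0^\top(q-\varPi D_0\bar u)+Q\rho\big]+(\varPi B-\bar\varPhi^\top)\bar u .
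\]
The explicit terms in $\bar u$ cancel by the definition of $\bar\varPhi$, so
\[
dp=-\big[A^\top p+C^\top P\bar\sigma+C_0^\top q+Q\rho\big]dt+q\,dW_0,\qquad p(T)=H\rho_0 .
\]
With $w:=u_i-\bar u$, $s:=Cy+Dw+\bar\sigma$ and $s_0:=C_0y+D_0w$, subtracting (\ref{barx}) from (\ref{state}) gives
\begin{equation}\label{y}
dy=(Ay+Bw+Ge)dt+(s+Fe)dW_i+(s_0+F_0e)dW_0 .
\end{equation}

Apply It\^o's formula to $V:=y^\top Py+2p^\top y$. The drift of $V$ plus the running cost equals
\[
\begin{aligned}
&y^\top\dot Py+2(Py+p)^\top(Ay+Bw+Ge)+|s+Fe|_P^2+|s_0+F_0e|_P^2+2q^\top(s_0+F_0e)\\
&\quad-2y^\top\big(A^\top p+C^\top P\bar\sigma+C_0^\top q+Q\rho\big)+|y+\rho-\varGamma e|_Q^2+|w+\bar u|_R^2 .
\end{aligned}
\]
Consider first the terms without $e$.
Those quadratic in $(y,w)$ add up to $|w+Ly|_\varUpsilon^2=|v|_\varUpsilon^2$, by (\ref{P}).
Those linear in $y$ cancel in pairs, and those linear in $w$ vanish by (\ref{stationary}).
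What is left is $\ell:=|\bar\sigma|_P^2+|\rho|_Q^2+|\bar u|_R^2$.
The terms containing $e$ add up to $e^\top h$, where for $t<T$
\[
h:=2G^\top(Py+p)+F^\top P(2s+Fe)+F_0^\top\big[P(2s_0+F_0e)+2q\big]+\varGamma^\top Q(\varGamma e-2y-2\rho).
\]
Likewise, the terminal cost equals $V(T)+|\rho_0|_H^2+e(T)^\top h(T)$, where
\[
h(T):=\varGamma_0^\top H\big(\varGamma_0e(T)-2y(T)-2\rho_0\big).
\]
Since $w=v-Ly$, the process $h$ has the stated form.

We have $\E\sup_t(|y|^2+|p|^2)<\infty$, and the diffusion coefficients of $y$ and $p$ lie in $L^2_{\mathcal F}$.
By the Burkholder--Davis--Gundy inequality, the stochastic integrals in $V$ therefore have mean zero.
Taking expectations gives (\ref{square}), with $J_0:=\E\big[V(0)+\int_0^T\ell\,dt+|\rho_0|_H^2\big]$.
\end{proof}

For an $N$-tuple of vectors $z=(z_1,\dots,z_N)$, define a Hilbert norm by
\[
|z|_*^2:=\sum_{j=1}^N|z_j|^2+\Big|\sum_{j=1}^Nz_j\Big|^2=\sum_{j=1}^N|z_j|^2+N^2\big|z^{(N)}\big|^2 .
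\]
In this norm, the standard estimate for linear equations is uniform in $N$.

\begin{mypro}\label{energy}
Assume (A1)--(A3) and (A5). Fix an agent $i$, a number $\theta\in\{0,1\}$ and processes $v,g\in L^2_{\mathcal F}$.
Let $z$ have a square integrable initial value and solve, for $1\le j\le N$,
\begin{equation}\label{z}
\begin{aligned}
dz_j&=\big[Az_j+B\alpha_j+Gz^{(N)}\big]dt+\big[Cz_j+D\alpha_j+Fz^{(N)}+g\big]dW_j\\
&\quad+\big[C_0z_j+D_0\alpha_j+F_0z^{(N)}\big]dW_0,
\end{aligned}
\end{equation}
where $\alpha_i=v-Lz_i$ and $\alpha_j=-\theta Lz_j$ for $j\ne i$. Then
\begin{equation}\label{gronwall}
\sup_{0\le t\le T}\E|z(t)|_*^2\le c\big(\E|z(0)|_*^2+N\|g\|^2+\|v\|^2\big).
\end{equation}
\end{mypro}

\begin{proof}
We use three properties of the norm.
Applying one bounded matrix to every entry increases it by at most a constant factor.
The tuple $(z^{(N)},\dots,z^{(N)})$ has squared norm $(N+N^2)|z^{(N)}|^2\le2|z|_*^2$.
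A tuple whose only nonzero entry is $b$ has squared norm $2|b|^2$.

The tuple $\alpha$ is $(-\theta Lz_j)_j$ with $v-(1-\theta)Lz_i$ added to its $i$th entry.
Hence $|\alpha|_*\le c(|z|_*+|v|)$, and the same bound holds for the drift of $z$ and for the coefficient of $dW_0$.
For $j\ge1$, the coefficient of $dW_j$ has only one nonzero entry.
The squared norms of these $N$ coefficients therefore add up to
\[
2\sum_{j=1}^N\big|Cz_j+D\alpha_j+Fz^{(N)}+g\big|^2\le c\big(|z|_*^2+N|g|^2+|v|^2\big).
\]
It\^o's formula now gives
\[
\E|z(t)|_*^2\le\E|z(0)|_*^2+c\,\E\int_0^t\big(|z|_*^2+N|g|^2+|v|^2\big)d\tau,
\]
and Gronwall's inequality yields (\ref{gronwall}).
\end{proof}

The theorem follows by using each proposition twice.

\begin{mythm}\label{NE}
Under (A1)--(A3) and (A5), there are constants $c$ and $N_0$ such that, for all $N\ge N_0$, the strategies (\ref{hatu}) solve {\bf (PD)} with $\epsilon=c/N$.
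The same bound holds if, when agent $i$ deviates, the other agents keep the feedback laws $u_j=\bar u-L(x_j-\bar x)$ instead of the processes $\hat u_j$.
\end{mythm}

\begin{proof}
Let agent $i$ use any $u_i\in L^2_{\mathcal F}$, and let $u$ be the resulting profile.
Put $\theta=0$ if the others keep their processes, and $\theta=1$ if they keep their feedback laws.
Let $y,e,v,h$ be given by (\ref{yev}) and (\ref{square}).
Hats mark the same quantities for $\hat u$, so that $\hat v=0$.

By (\ref{y}), the differences $z_j=\hat x_j-\bar x$ solve (\ref{z}) with $g=\bar\sigma$ and $\alpha_j=-Lz_j$ for all $j$.
By (A1), $\E|z(0)|_*^2=2N\E|\xi_1-\bar\xi|^2$.
Thus (\ref{gronwall}) gives $\E|z(t)|_*^2\le cN$.
The $z_j$ have the same law by symmetry, so
\[
\|\hat y\|_T\le c,\qquad\|\hat e\|_T\le\frac c{\sqrt N},\qquad\text{and hence}\quad\|\hat h\|_T\le c .
\]
The differences $z_j=x_j-\hat x_j$ solve (\ref{z}) with $g=0$, $z(0)=0$ and the present $v$ and $\theta$.
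Thus (\ref{gronwall}) gives $\E|z(t)|_*^2\le c\|v\|^2$, so
\[
\|y-\hat y\|_T\le c\|v\|,\qquad\|e-\hat e\|_T\le\frac cN\|v\|,\qquad\text{and hence}\quad\|h-\hat h\|_T\le c\|v\| .
\]
Subtract the identities (\ref{square}) for $u$ and $\hat u$, and apply the Cauchy--Schwarz inequality:
\[
\begin{aligned}
J_i^N(u)-J_i^N(\hat u)
&=\E\int_0^T|v|_\varUpsilon^2\,dt+\langle e-\hat e,h-\hat h\rangle_T+\langle e-\hat e,\hat h\rangle_T+\langle\hat e,h-\hat h\rangle_T\\
&\ge\Big(\delta-\frac cN\Big)\|v\|^2-\frac c{\sqrt N}\|v\| .
\end{aligned}
\]
For $N\ge2c/\delta$, the last expression is at least $-c^2/(2\delta N)$, whatever the value of $\|v\|$.
\end{proof}

\begin{Remark}
Since $1/N\le1/\sqrt N$, Theorem \ref{NE} contains \cite[Theorem 3.2]{CSW}, read as in Remark \ref{reading}.
It also shows that (A4) holds automatically for $N\ge N_0$.
Indeed, the quadratic functional $u_i\mapsto J_i^N(u_i,\hat u_{-i})$ is bounded below, so its homogeneous quadratic part is nonnegative.
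That part does not depend on the controls of the other agents.
\end{Remark}

\section{Examples}

The following examples are not used in the proof.
They concern the positivity assumption, the rate and the horizon.
In each of them, all data that are not listed are zero.

\begin{example}[Pointwise positivity is not enough]\label{pointwise}
Take $n=2$, $r=1$, $T=1$, $R(0)=1$, $R(t)=t$ for $t>0$, and
\[
B=\begin{bmatrix}1\\0\end{bmatrix},\quad
\xi_i=\begin{bmatrix}0\\1\end{bmatrix},\quad
H=\begin{bmatrix}0&0\\0&1\end{bmatrix},\quad
\varGamma_0=\begin{bmatrix}0&0\\-1&0\end{bmatrix}.
\]
The cost is
\[
J_i^N(u)=\E\bigg[\int_0^1t\,u_i^2\,dt+\Big(1+\int_0^1u^{(N)}dt\Big)^2\bigg],
\]
which is convex, so (A1)--(A4) hold.
The constants $P=H$, $\varPi=H(I-\varGamma_0)$ and $\varphi=\psi=0$ solve (\ref{P})--(\ref{phi}), because $\varPhi$, $\varLambda$ and $\varTheta$ vanish.
Moreover, $\varUpsilon=\bar\varUpsilon=R>0$ at every time.
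The strategies are $\hat u_i=0$, with cost $1$.

For $0<\tau<1$, let agent $i$ use the deterministic control $u_i(t)=-N\mathbf 1_{[\tau,1]}(t)/(t\log(1/\tau))$.
Its cost is $N^2/\log(1/\tau)$, which tends to $0$ as $\tau\to0$.
Hence, for every $N$, the profile $\hat u$ is not an $\epsilon$-Nash equilibrium for any $\epsilon<1$.
\end{example}

\begin{example}[The order $1/N$ is optimal against centralized deviations]
Take $n=r=1$, $T=1$, $B=R=H=\varGamma_0=1$, $\bar\xi=0$ and $\E\xi_i^2=1$.
Then $P=1/(2-t)$, $\varPi=0$ and $\bar x=\bar u=0$, so that $\hat u_i=-\xi_i/2$.
Put $a:=1-1/N$ and $m:=\frac1N\sum_{j\ne i}\xi_j$.
Under the deviation $u_i=\hat u_i+m/4$, we have $x_i(1)-x^{(N)}(1)=(a\xi_i-m)/2+am/4$.
Since $\E[m\xi_i]=0$ and $\E m^2=a/N$,
\[
J_i^N(\hat u)-J_i^N(u_i,\hat u_{-i})=\Big(\frac a4-\frac{1+a^2}{16}\Big)\frac aN=\frac{1+o(1)}{8N}.
\]
\end{example}

\begin{example}[The infinite horizon needs a further hypothesis]
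An infinite-horizon analogue is stated, with the proof omitted, in \cite[Theorem 3.3]{CSW}.
It assumes stabilizing solutions of the stationary versions of (\ref{P})--(\ref{barx}).
We do not claim that analogue, for the following reason.

Take $n=r=1$, $B=Q=R=1$, $G=2$, $\bar\xi=0$ and $\E\xi_i^2=1$.
The stationary equations are solved by $P=1$, $\varPi=1+\sqrt2$ and $\varphi=\psi=\bar x=0$.
The closed-loop coefficients $A-P$, $A+G-\varPi$ and $A-\varPi$ are all negative.
Nevertheless, $\hat u_i=-\hat x_i$ gives
\[
\hat x_i(t)=\exp(-t)\big(\xi_i-\xi^{(N)}\big)+\exp(t)\,\xi^{(N)} .
\]
So $\hat u_i$ is not square integrable on $[0,\infty)$, and its cost is infinite.
The cause is that the mean field error has drift coefficient $A+G-BL=1$, which the stabilizing property does not control.
\end{example}

\section{Conclusions}

On a finite horizon, and under (A1)--(A3) and (A5), the $\epsilon$-Nash property of the strategies of \cite{CSW} follows from one completion of squares and one Gronwall estimate.
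A departure $v$ from the feedback law costs at least $\delta\|v\|^2$, while it gains at most $c\|v\|/\sqrt N+c\|v\|^2/N$ through the mean field error.
Comparing the two gives $\epsilon=O(1/N)$ for large $N$.
An infinite-horizon version would also have to control the stability of the mean field error.

\end{document}
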